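# Exact selective inference for calcium imaging spikes estimated under a positivity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike can only raise the calcium in a neuron, and the natural $\ell_0$ estimator of spike times imposes this as a constraint. Chen, Jewell and Witten obtained selective $p$-values and confidence intervals for a relaxation that drops the constraint. For $T$ timepoints, $J$ estimated spikes and window size $h$, they bounded the cost by $O(T^2+Jh^2)$, assuming that certain piecewise quadratic functions have a bounded number of pieces. We treat the constrained estimator itself, and make no such assumption. Our algorithm finds all $J$ truncation sets exactly in $O(h^4T\log^2T)$ operations on every input. Under the Gaussian model with a penalty of the usual size, its cost is $T+Jh$ up to logarithmic factors, whatever the true spike train and decay rate. We also show that one truncation set can have of order $T$ components when $h=5$, so that no bound per spike in terms of $h$ alone holds for either estimator. Finally, we give an exact polynomial-time test for the case of unknown noise variance.

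*Key words:* Calcium imaging; Changepoint detection; Isotonic regression; Positivity constraint; Selective inference.

## 1. Introduction

Calcium imaging gives an indirect view of neural activity. A spike raises the calcium concentration in the cell, an indicator converts this into fluorescence, and the spike times must be recovered from a noisy trace. A standard model (Vogelstein and others, 2010; Jewell and Witten, 2018) is
$$
Y_t=c_t+\epsilon_t,\quad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad c_1\ge0,\qquad z_t=c_t-\gamma c_{t-1}\ge0\quad(2\le t\le T), \tag{1}
$$
with $\gamma\in(0,1)$ known. We say that there is a spike at $t$ when $z_{t+1}>0$. For $\lambda>0$, the corresponding $\ell_0$ estimator solves
$$
\underset{c_1,\dots,c_T\ge0}{\text{minimize}}\ \Big\{\frac12\sum_{t=1}^T(y_t-c_t)^2+\lambda\sum_{t=2}^T1(c_t\ne\gamma c_{t-1})\Big\}\quad\text{subject to } c_t\ge\gamma c_{t-1}. \tag{2}
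$$

A test for a spike that was found by (2) must account for the way it was found. Chen and others (2023) did this by conditioning on the estimated spike, which reduces inference to the computation of a truncation set $\mathcal S\subseteq\mathbb R$. Their result leaves two gaps.

First, they compute $\mathcal S$ only for the relaxation
$$
\underset{c_1,\dots,c_T\ge0}{\text{minimize}}\ \Big\{\frac12\sum_{t=1}^T(y_t-c_t)^2+\lambda\sum_{t=2}^T1(c_t\ne\gamma c_{t-1})\Big\}, \tag{3}
$$
whose solutions can contain negative spikes. Their method optimizes the two sides of a spike separately, and the constraint in (2) ties the two sides together. Second, the proof of their $O(h^2)$ bound per spike (their Proposition 5) assumes that every piecewise quadratic function encountered has $O(1)$ pieces.

Related work has concentrated on unconstrained or convex estimators. Following Lee and others (2016) and Fithian and others (2014), selective tests have been developed for the fused lasso (Hyun and others, 2018), for unconstrained $\ell_0$ segmentation (Jewell and others, 2022; Duy and others, 2020), and for non-negative least squares (Lee and Taylor, 2014; Duy and Takeuchi, 2022). Carrington and Fearnhead (2023) gain power by conditioning on less; their procedure requires a routine that computes $\mathcal S$.

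On the estimation side, Jewell and others (2020) solve (2) by functional pruning, and Romano and others (2026) speed up $\ell_0$ spike estimation by pruning with convex hulls. After rescaling, (2) is a reduced isotonic regression, and we rely on the description of such regressions by Haiminen and others (2008) and Hardwick and Stout (2014). We know of no earlier polynomial-time algorithm for the truncation set of (2).

In this paper we close the first gap with an algorithm whose analysis needs no assumption on the number of pieces. Our main result, Proposition 6, states that (2) can be solved, and the truncation sets of all its spikes computed exactly, in

- $O(h^4T\log^2T)$ operations for every $y$, $\gamma$ and $\lambda$;
- $O(T\log T+Jh\log^{10}T)$ operations, with high probability, under (1) with $\lambda=O(\sigma^2\log T)$, uniformly in $c$, $\gamma$ and $h$.

For fixed $h$, the first bound is optimal up to logarithmic factors. Since $T^2+Jh^2\ge2\sqrt T\,Jh$, the second improves on $T^2+Jh^2$ by a factor of at least $\sqrt T$, up to logarithms, for all $J$ and $h$. Proposition 7 shows that the $O(h^2)$ bound fails without its assumption.

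Section 2 recalls the selective test, and Section 3 develops the algorithm. Section 4 covers confidence intervals and unknown variance. Section 5 discusses the $\ell_1$ estimator and the limits of our results. Proofs are in the Appendix.

We write $a_+=\max(a,0)$. Intervals of timepoints contain integers only, and $1\le h\le T$, $T\ge2$. An operation is an exact arithmetic operation, comparison or square root. All constants in $O(\cdot)$ are absolute.

## 2. Selective inference for the constrained estimator

### 2.1 The null hypothesis

Put $w_t=\gamma^{2t}$, $x_t=\gamma^{-t}y_t$ and $u_t=\gamma^{-t}c_t$. The constraints in (1) and (2) become $0\le u_1\le\dots\le u_T$, and the squared error becomes $\sum_t w_t(x_t-u_t)^2$. For $0\le a<b\le T$, define
$$
W_t=\sum_{r\le t}w_r,\qquad Z_t=\sum_{r\le t}w_rx_r,\qquad W(a,b)=W_b-W_a,\qquad m(a,b)=\frac{Z_b-Z_a}{W(a,b)}.
$$
Thus $m(a,b)$ is both the weighted mean of $x$ on $(a,b]$ and the slope between the points $(W_a,Z_a)$ and $(W_b,Z_b)$.

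For $1\le\tau<T$, let $L=\max(0,\tau-h)$ and $R=\min(T,\tau+h)$. The contrast vector $\nu$ of Chen and others (2023) is given by
$$
\nu^\top y=\gamma^{\tau+1}\{m(\tau,R)-m(L,\tau)\}.
$$
We test $H_0:\nu^\top c=0$ against $\nu^\top c>0$. Because $u$ is nondecreasing, $H_0$ holds exactly when there is no spike in $(L,R)$.

### 2.2 The selective test

Let $\mathcal M(y)$ be the set of timepoints that are spikes of some solution of (2). The solution is unique for almost every $y$. Indeed, $\frac12\|y\|_2^2$ minus the optimal objective is convex in $y$, and every solution is a subgradient of it. Define
$$
y'(\phi)=y+\frac{\phi-\nu^\top y}{\|\nu\|_2^2}\,\nu,\qquad \mathcal S=\{\phi:\tau\in\mathcal M(y'(\phi))\},
$$
and let $F^{\mathcal S}_\mu$ be the distribution function of $\mathcal N(\mu,\sigma^2\|\nu\|_2^2)$ truncated to $\mathcal S$. The following known fact holds for any selection rule, because $\nu^\top Y$ is independent of the projection $\Pi_\nu^\perp Y$ of $Y$ onto the orthogonal complement of $\nu$.

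**Proposition 1** (Lee and others, 2016; Chen and others, 2023). *Under (1), conditionally on $\tau\in\mathcal M(Y)$ and on $\Pi_\nu^\perp Y$, the statistic $\nu^\top Y$ has distribution function $F^{\mathcal S}_{\nu^\top c}$. Hence $p=1-F_0^{\mathcal S}(\nu^\top Y)$ is conditionally uniform under $H_0$.*

Chen and others (2023) also condition on $\nu^\top Y>0$. That version is obtained by intersecting $\mathcal S$ with $(0,\infty)$.

## 3. Computation of the selective $p$-value

We compute $\mathcal S$ in three stages.

- Section 3.1 describes the solutions of (2) as paths along a convex hull.
- Section 3.2 shows that the perturbation removes hull vertices monotonically, and that only a neighborhood containing $O(h)$ estimated spikes matters. This yields a formula for $\mathcal S$.
- Section 3.3 bounds the cost of evaluating the formula.

### 3.1 The solutions of (2)

Call $t\in(a,b)$ a *vertex of $(a,b]$* if
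$$
\max\Big\{0,\ \max_{a\le r<t}m(r,t)\Big\}<\min_{t<r\le b}m(t,r). \tag{4}
$$
The *corners* of $[a,b]$ are $a$, $b$, and the $t\in(a,b)$ that satisfy (4) with the $0$ omitted. They index the extreme points of the lower convex hull.

A *vertex* is a vertex of $(0,T]$, and a *node* is a vertex, $0$, or $T$. A *chain* is an increasing sequence of nodes from $0$ to $T$, and its consecutive pairs are its *edges*. The *fit* of a chain has $u_t=m(a,b)_+$ on $(a,b]$ for each edge $(a,b)$. The *score* of a chain, or of any increasing sequence, is the sum over consecutive pairs of
$$
e(a,b)=\tfrac12W(a,b)\,m(a,b)_+^2-\lambda .
$$
A chain of maximal score is called *optimal*.

**Proposition 2.**

*(a) If $a<b$ are nodes, the vertices of $(a,b]$ are the vertices lying in $(a,b)$. If also $a>0$, they are the interior corners of $[a,b]$.*

*(b) The solutions of (2) are the fits of the optimal chains, and their spikes are the interior nodes of those chains.*

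*(c) For nodes $a\le a'<b'\le b$, we have $e(a,b')+e(a',b)\ge e(a,b)+e(a',b')$.*

In substance, (b) is due to Haiminen and others (2008), and (c) is the Monge inequality used by Hardwick and Stout (2014). We include proofs to cover ties and the constraint $u_1\ge0$.

### 3.2 Characterizing $\mathcal S$

Fix a solution of (2) with spikes $\hat\tau_1<\dots<\hat\tau_J$. Set $\hat\tau_i=0$ for $i\le0$ and $\hat\tau_i=T$ for $i>J$. Let $\tau=\hat\tau_j$ and $\theta=\sqrt{2\lambda}$.

We replace $\phi$ by $s=\gamma^{\tau+1}(\phi-\nu^\top y)/\|\nu\|_2^2$, and regard $\mathcal S$ as a set of values of $s$. The observed data correspond to $s=0$. The perturbation changes $Z_t$ to $Z_t-s\Lambda_t$, where
$$
\Lambda_t=\begin{cases}W(L,t)/W(L,\tau),&L<t\le\tau,\\ W(t,R)/W(\tau,R),&\tau\le t<R,\\0,&\text{otherwise.}\end{cases}
$$
We write $m_s$ and $e_s$ for the perturbed slopes and scores.

The four *blocks* are $[0,L]$, $[L,\tau]$, $[\tau,R]$ and $[R,T]$. On each block $\Lambda_t$ is affine in $W_t$. Therefore, within a block, corners and differences of slopes do not depend on $s$. An estimated spike is *live at $s$* if it is a vertex at $s$.

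**Proposition 3.** *Let $s_1=2h\theta\gamma^{\tau+1-2h}$.*

*(a) There is $s_0<0$ such that $\tau$ is a vertex exactly when $s>s_0$.*

*(b) For each $t\notin\{0,\tau,T\}$ there is $d_t\in[-\infty,\infty]$ such that, for $s>s_0$, $t$ is a vertex exactly when $s<d_t$.*

*(c) $[s_1,\infty)\subseteq\mathcal S\subseteq(s_0,\infty)$.*

*(d) Every estimated spike $\hat\tau_i$ with $|i-j|>4h$ is live throughout $(s_0,s_1]$.*

*(e) If $(a,b)$ is an edge of an optimal chain at $s>s_0$, then $[a,b]$ contains at most three live spikes from any one block.*

We set $d_0=d_\tau=d_T=\infty$.

A long stretch without spikes may still contain many vertices, so we screen them with a moving-sum statistic. Let $\ell$ be the smaller of $T$ and the least integer $k$ with $\gamma^k\le T^{-8}$. Put $\delta=\gamma^\ell$ and $\Omega_t=\gamma^{2t+2}/(1-\gamma^2)$. For $\ell\le t\le T-\ell$, define
$$
X_t=\Omega_t^{1/2}\{m(t,t+\ell)-m(t-\ell,t)\},
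$$
and say that $t$ *passes* if $X_t\ge\theta(1-3\delta)$.

**Proposition 4.** *For any data, every spike $t\in[\ell,T-\ell]$ of a solution of (2) passes.*

The *range* of $\hat\tau_j$ is $[\hat\tau_{j-4h-4},\hat\tau_{j+4h+4}]$. A *candidate* is a corner of a block that lies in the range and either passes or is at distance less than $\ell$ from an end of that block. Let $V$ be the set of candidates with $d_t>s_0$, and put
$$
V_1=V\cap[0,L],\quad V_2=V\cap(L,\tau],\quad V_3=V\cap[\tau,R),\quad V_4=V\cap[R,T].
$$
To the left of $\tau$ we use the following objects.

- If $a\in V_1$ is a node at $s=0$, let $F(a)$ be the best score of a sequence of such nodes from $0$ to $a$. For other $a\in V_1$, let $F(a)=\max_{r\in V_1,\,r<a}\{F(r)+e(r,a)\}$.
- For $b\le p$ in $V_2$, let $D_s(b,p)$ be the best score at $s$ of a sequence in $V_2$ from $b$ to $p$.
- Call $a\in V_1$ *active at $s$* if $s<d_a$ and $[a,L]$ contains at most three live spikes. Call $b\in V_2$ active at $s$ if $s<d_b$ and $(L,b]$ contains at most three live spikes. Let $E\subseteq V_1\times V_2$ consist of the pairs that are simultaneously active at some $s>s_0$.
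- Let $P$ consist of the $p\in V_2$ for which $[p,\tau]$ contains at most three estimated spikes.

For $a\in V_1$, set $\Phi_a(s)=F(a)$ if $s<d_a$, and $\Phi_a(s)=-\infty$ otherwise. For $p\in P$, set
$$
\Phi_p(s)=\max\big\{F(a)+e_s(a,b)+D_s(b,p):\ (a,b)\in E,\ b\le p,\ s<\min(d_a,d_b)\big\}, \tag{5}
$$
where an empty maximum is $-\infty$. Exchanging left and right defines $G$ on $V_4$ in place of $F$, a set $Q\subseteq V_3$ in place of $P$, and functions $\Psi_q$ for $q\in V_4\cup Q$. Finally, let
$$
\begin{aligned}
A(s)&=\Phi_\tau(s)+\Psi_\tau(s),\\
B_0&=\max_{a\in V_1,\,b\in V_4}\{F(a)+e(a,b)+G(b)\},\\
B(s)&=\max\Big[B_0,\ \max_{p,q}\{\Phi_p(s)+e_s(p,q)+\Psi_q(s)\}\Big].
\end{aligned} \tag{6}
$$
The inner maximum is over $p\in V_1\cup P$ and $q\in V_4\cup Q$ with $p<\tau<q$ and $(p,q)\notin V_1\times V_4$.

**Proposition 5.** $\mathcal S=\{s\in(s_0,s_1]:A(s)\ge B(s)\}\cup[s_1,\infty)$.

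The idea of comparing the best fits with and without $\tau$ comes from Jewell and others (2022) and Chen and others (2023). Here the maximizations that depend on $s$ are nested only a fixed number of times, whatever the value of $h$. This lets us count the pieces of $A$ and $B$.

### 3.3 Efficient computation of $\mathcal S$

**Algorithm 1.**

1. Compute the hulls of all prefixes and suffixes, the statistics $X_t$, and the best scores from $0$ to each node and from each node to $T$. Read off a solution of (2).
2. For each estimated spike, list the candidates, and compute $s_0$ and their values $d_t$.
3. Form the piecewise quadratic functions (5) and (6), and apply Proposition 5.

Let $K$ be the largest number of candidates, for any $j$, in any one interval $[\hat\tau_i,\hat\tau_{i+1}]$.

**Proposition 6 (main result).**

*(a) For every $y\in\mathbb R^T$, $\gamma\in(0,1)$ and $\lambda>0$, Algorithm 1 solves (2) and returns all $J$ truncation sets exactly, in*
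$$
O\big(T\log T+h\,\min(T,JK)\,\min(h,K)^3\log^2T\big)
$$
*operations. In particular, it uses $O(h^4T\log^2T)$ operations.*

*(b) Let $K_0=(\lambda/\sigma^2+\log T)\log T$. Under (1), for every $c$, $\gamma$ and $h$, we have $K=O(K_0)$ with probability $1-O(T^{-6})$. On that event the cost is*
$$
O\big(T\log T+JhK_0^4\log^2T\big).
$$
*The expected cost obeys the same bound with $\mathbb E J$ in place of $J$.*

Part (b) requires no sparsity, spacing or minimum size of the true spikes. The bound in (a) is a total over all spikes. The next result shows that an individual spike can be expensive.

**Proposition 7.** *There is $c_0>0$ with the following property. For every sufficiently large odd $T$ and every $5\le h\le T/6$, there are $\gamma\in(0,1)$, data $y$, and an estimated spike for $\lambda=1/2$, such that $\mathcal S$ has at least $c_0T$ connected components. The same example works for (2) and for (3).*

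Thus merely writing down $\mathcal S$ can take of order $T$ operations when $h=5$. The decay rate in the example depends on $T$.

## 4. Confidence intervals and unknown variance

Once $\mathcal S$ is known, confidence intervals follow as in Proposition 6 of Chen and others (2023). The function $F_\mu^{\mathcal S}(\nu^\top Y)$ decreases in $\mu$. By Proposition 1, the interval
$$
\{\mu:\ \alpha/2\le F_\mu^{\mathcal S}(\nu^\top Y)\le1-\alpha/2\}
$$
therefore covers $\nu^\top c$ with probability $1-\alpha$, given $\tau\in\mathcal M(Y)$.

In practice $\sigma$ is unknown, and $\lambda$ is often tuned to produce a target number of spikes. Chen and others (2023) plug in the resulting values and assess the effect by simulation. We next give an exact test that needs no value of $\sigma$ and allows a prescribed bound on the number of spikes.

Suppose that $\mathrm{df}=R-L-2\ge1$. Let $\psi$ vanish outside $(L,R]$ and, on each of $(L,\tau]$ and $(\tau,R]$, equal the residual of $y$ after regression on $\gamma^t$. Write
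$$
y=y^\perp+\varrho\Big(\frac{\nu}{\|\nu\|_2}\sin\omega+\frac{\psi}{\|\psi\|_2}\cos\omega\Big),\qquad \varrho\sin\omega=\frac{\nu^\top y}{\|\nu\|_2},\quad \varrho\cos\omega=\|\psi\|_2,
$$
with $|\omega|<\pi/2$. The usual $t$-statistic is $\sqrt{\mathrm{df}}\tan\omega$. Let $\tilde{\mathcal S}$ be the set of its values for which $\tau$ is selected when only $\omega$ is varied. Let $\tilde p$ be its upper tail probability under the $t_{\mathrm{df}}$ distribution truncated to $\tilde{\mathcal S}$.

This form of conditioning is due to Fithian and others (2014); see also Yun and Barber (2023). Our contribution is the computation.

**Proposition 8.** *Replace the penalty in (2) by any fixed nondecreasing function of the number of spikes, with values in $[0,\infty]$ and vanishing at zero. Under (1) and $H_0$, for every $\sigma>0$, $\tilde p$ is uniform given $\tau\in\mathcal M(Y)$. The set $\tilde{\mathcal S}$ can be computed exactly with a number of operations and quartic root extractions that is polynomial in $T$.*

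A penalty equal to zero up to $J$ spikes and infinite beyond gives the best constrained fit with at most $J$ spikes.

## 5. Discussion

### 5.1 The $\ell_1$ estimator

Chen and others (2023) propose, as future work, inference for the estimator that replaces the penalty in (2) by $\lambda\sum_{t\ge2}z_t$. General path-following methods apply to such convex problems (Duy and Takeuchi, 2022). In this case no path is needed.

**Proposition 9.** *For the $\ell_1$ estimator, $\mathcal S$ is an open half-line $(\phi_0,\infty)$ for every $h$. After $O(T\log T)$ operations of preprocessing, each endpoint is found in $O(\log^2T)$ operations.*

### 5.2 Limitations and open questions

Our results are theoretical, and we report no implementation or data analysis. The operation counts assume exact arithmetic. The powers of $h$ and $\log T$ in Proposition 6 are unlikely to be sharp, and the polynomial in Proposition 8 has high degree. The upper bounds use the positivity constraint, and we do not claim them for (3). We have not addressed an unknown $\gamma$ or an unknown baseline.

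## References

Aggarwal, A., Klawe, M., Moran, S., Shor, P. and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica* 2.

Carrington, R. and Fearnhead, P. (2023). Improving power by conditioning on less in post-selection inference for changepoints. arXiv:2301.05636.

Chen, Y. T., Jewell, S. W. and Witten, D. M. (2023). Quantifying uncertainty in spikes estimated from calcium imaging data. *Biostatistics* 24. arXiv:2103.07818.

Duy, V. N. L. and Takeuchi, I. (2022). More powerful conditional selective inference for generalized lasso by parametric programming. *JMLR* 23.

Duy, V. N. L., Toda, H., Sugiyama, R. and Takeuchi, I. (2020). Computing valid $p$-value for optimal changepoint by selective inference using dynamic programming. *NeurIPS*.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Friedrich, J., Zhou, P. and Paninski, L. (2017). Fast online deconvolution of calcium imaging data. *PLoS Comput. Biol.* 13.

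Galil, Z. and Giancarlo, R. (1989). Speeding up dynamic programming with applications to molecular biology. *Theoret. Comput. Sci.* 64.

Haiminen, N., Gionis, A. and Laasonen, K. (2008). Algorithms for unimodal segmentation with applications to unimodality detection. *Knowl. Inf. Syst.* 14.

Hardwick, J. and Stout, Q. F. (2014). Optimal reduced isotonic regression. arXiv:1412.2844.

Hyun, S., G'Sell, M. and Tibshirani, R. J. (2018). Exact post-selection inference for the generalized lasso path. *Electron. J. Stat.* 12.

Jewell, S., Fearnhead, P. and Witten, D. (2022). Testing for a change in mean after changepoint detection. *JRSS B* 84.

Jewell, S., Hocking, T. D., Fearnhead, P. and Witten, D. (2020). Fast nonconvex deconvolution of calcium imaging data. *Biostatistics* 21.

Jewell, S. and Witten, D. (2018). Exact spike train inference via $\ell_0$ optimization. *Ann. Appl. Stat.* 12.

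Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44.

Lee, J. D. and Taylor, J. E. (2014). Exact post model selection inference for marginal screening. arXiv:1402.5596.

McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.

Romano, G., Liehrmann, A., Fearnhead, P. and Rigaill, G. (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

Sharir, M. and Agarwal, P. K. (1995). *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press.

Vogelstein, J. T. and others (2010). Fast nonnegative deconvolution for spike train inference from population calcium imaging. *J. Neurophysiol.* 104.

Yun, Y. and Barber, R. F. (2023). Selective inference for clustering with unknown variance. arXiv:2301.12999.

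## Appendix

Throughout, let $f_\mu(r)=Z_r-\mu W_r$. By (4), $t\in(a,b)$ is a vertex of $(a,b]$ exactly when it is the unique minimizer of $f_\mu$ on $[a,b]$ for some $\mu>0$. We also write
$$
\rho(a,t,b)=\{W(a,t)^{-1}+W(t,b)^{-1}\}^{1/2}.
$$
When the slopes are nonnegative,
$$
e(a,t)+e(t,b)-e(a,b)=\frac{\{m(t,b)-m(a,t)\}^2}{2\rho(a,t,b)^2}-\lambda. \tag{7}
$$

### A.1 Proof of Proposition 2

This section is valid for arbitrary positive weights.

*(a)* A vertex in $(a,b)$ is clearly a vertex of $(a,b]$. Conversely, let $t$ be the unique minimizer of $f_\mu$ on $[a,b]$, so that $m(a,t)<\mu<m(t,b)$. If $r<a$, then $a$ is a vertex, so $m(r,a)<m(a,t)<\mu$ and $f_\mu(r)>f_\mu(a)$. The same argument applies to $r>b$. Hence $t$ is a vertex. If $a>0$, then $m(a,t)>0$, and the $0$ in (4) is redundant.

*(b)* By (4), the levels of the fit of a chain increase strictly. The fit is therefore feasible, and its objective is $\frac12\|y\|_2^2-\lambda$ minus its score. It remains to show that every solution is the fit of a chain. We use only that the penalty is nondecreasing in the number of spikes.

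Let a solution have spikes $t_1<\dots<t_k$ and levels $0\le v_0<\dots<v_k$, with $t_0=0$ and $t_{k+1}=T$. Perturbing one level shows that $v_i=m(t_i,t_{i+1})_+$. Keep the levels, and move the spikes to any $0\le r_1\le\dots\le r_k\le T$. The fit stays feasible and the penalty does not increase. By summation by parts, half the squared error is a constant plus
$$
\sum_{i=1}^k(v_i-v_{i-1})f_{\mu_i}(r_i),\qquad \mu_i=\tfrac12(v_{i-1}+v_i)>0 .
$$
If $\mu<\mu'$, every minimizer of $f_\mu$ is at most every minimizer of $f_{\mu'}$. The ordering constraint is thus automatic, and each $t_i$ minimizes $f_{\mu_i}$.

Suppose that $r\ne t_i$ also minimizes $f_{\mu_i}$. Then $t_{i-1}\le r\le t_{i+1}$, and the slope between $r$ and $t_i$ is $\mu_i$. Since $m(t_i,t_{i+1})=v_i>\mu_i$, we have $r\neq t_{i+1}$. Moving $t_i$ to $r$ gives another solution, so $m(r,t_{i+1})=v_i$ as well. The slope between $r$ and $t_i$ is then $v_i$, a contradiction. Hence $t_i$ is a vertex.

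*(c)* We have $e(a,b)+\lambda=\max_{v\ge0}\sum_{a<t\le b}w_t(x_tv-v^2/2)$. Let $v$ and $v'$ be the maximizers for $(a,b)$ and $(a',b')$.

If $v\le v'$, use $v$ on $(a,b']$ and $v'$ on $(a',b]$. The combined sum changes only on $(b',b]$, where $v'$ replaces $v$. If this interval is nonempty, then $b'$ is a vertex and $v\le v'<m(b',b)$, so the sum does not decrease.

If $v>v'$, use $v'$ on $(a,b']$ and $v$ on $(a',b]$. Now $v'$ replaces $v$ only on $(a,a']$. If this interval is nonempty, then $m(a,a')<v'<v$, and again the sum does not decrease. ∎

**Lemma 1.** *If $(a,b)$ is an edge of an optimal chain and $a<t<b$, then*
$$
m(t,b)-m(a,b)_+\le\theta W(t,b)^{-1/2},\qquad m(t,b)-m(a,t)_+\le\theta\rho(a,t,b). \tag{8}
$$
*If $a,t,b$ are consecutive nodes of an optimal chain, then*
$$
m(t,b)-m(a,t)_+\ge\theta W(t,b)^{-1/2},\qquad m(t,b)-m(a,t)\ge\theta\rho(a,t,b)\ \text{ if }a>0. \tag{9}
$$

*Proof.* By Proposition 2(a) and (b), the single level $m(a,b)_+$ solves (2) for the subseries $(a,b]$. So no feasible two-level fit of that subseries reduces half the squared error by more than $\lambda$.

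Each inequality in (8) is trivial unless its left side is positive. The first then follows by using the levels $m(a,b)_+$ and $m(t,b)$. For the second, use the levels $m(a,t)_+$ and $m(t,b)$. The reduction is at least $\{m(t,b)-m(a,t)_+\}^2/(2\rho^2)$. This follows from (7) if $m(a,t)\ge0$, and from $m(a,b)_+\le m(t,b)W(t,b)/W(a,b)$ otherwise.

For (9), extending the level $m(a,t)_+$ over $(t,b]$ is feasible and saves $\lambda$, which gives the first inequality. Deleting $t$ from the chain and using (7) gives the second. ∎

### A.2 Proof of Proposition 3

*(a)* Let $g_\tau(s)$ be the right side of (4) minus its left side, for $t=\tau$ and the whole series. Each $m_s(r,\tau)$ is affine and strictly decreasing in $s$, and each $m_s(\tau,r)$ is affine and strictly increasing. So $g_\tau$ is continuous, strictly increasing and unbounded below, and $g_\tau(0)>0$.

*(b)* Let $s>s_0$. By Proposition 2(a), $t<\tau$ is a vertex exactly when it is a vertex of $(0,\tau]$, and $t>\tau$ is a vertex exactly when it is an interior corner of $[\tau,T]$. Let $g_t(s)$ be the right side minus the left side of the corresponding inequality. As a function of $W$, $\Lambda$ is convex and nondecreasing on $[0,\tau]$, and convex on $[\tau,T]$. Hence $g_t$ is continuous and nonincreasing.

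*(c)* The second inclusion follows from (a). For the first, let $s\ge s_1$ and suppose that $s\notin\mathcal S$. An optimal chain at $s$ then has an edge $(a,b)$ with $a<\tau<b$.

Suppose that $a\le L$ and $b\ge R$. The fit $c$ of this chain satisfies $\nu^\top c=0$, whereas the observed solution $\hat c$ satisfies $\nu^\top\hat c\ge0$. The objective of $\hat c$ minus that of $c$ is nonpositive at $s=0$, and its derivative in $s$ is a positive multiple of $\nu^\top(c-\hat c)\le0$. So $\hat c$ is optimal at $s$, a contradiction.

Otherwise $a>L$ or $b<R$. We know that $m(\tau,b)>m(a,\tau)_+$. Passing from $0$ to $s$ raises the first of these terms and does not raise the second. If $b<R$, the first rises by $s/W(\tau,R)$. If $a>L$, then $a$ is a vertex at $s$, so $m_s(a,\tau)>0$ and the second falls by $s/W(L,\tau)$. Both denominators are at most $h\gamma^{2\tau+2-2h}$. Therefore
$$
m_s(\tau,b)-m_s(a,\tau)_+>2\theta\gamma^{-\tau-1}>\theta\rho(a,\tau,b),
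$$
contradicting (8).

*(d)* Choose $\mu>0$ such that $f(t)=f_\mu(t)-f_\mu(\hat\tau_i)$ is positive for all $t\ne\hat\tau_i$, at $s=0$. Since $\Lambda_{\hat\tau_i}=0$, by (b) it suffices to prove that $f(t)>s_1\Lambda_t$ on $(L,R)$. Write $v_l=m(\hat\tau_l,\hat\tau_{l+1})$.

Suppose that $i\le j-4h-1$, and put $k=j-2h$, so that $\hat\tau_k\le\tau-2h$. For $t\in(L,R)$, we have $\mu<v_i\le v_{k-1}<m(\hat\tau_k,t)$. Using (9),
$$
f(t)>f(\hat\tau_k)\ge\sum_{l=i+1}^{k-1}(v_l-v_{l-1})W(\hat\tau_l,\hat\tau_{l+1})\ge\theta\sum_{l=i+1}^{k-1}W(\hat\tau_l,\hat\tau_{l+1})^{1/2}.
$$
The last sum has at least $2h$ terms, each at least $\gamma^{\tau+1-2h}$. So $f(t)>s_1\ge s_1\Lambda_t$.

Suppose that $i\ge j+4h+1$, and put $k=j+2h$, so that $\hat\tau_k\ge\tau+2h$. For $t\in(L,R)$, we have $f(t)=\sum_{t<r\le\hat\tau_i}w_r(\mu-x_r)$. Here $\mu>v_{i-1}$ and $m(t,\hat\tau_{k+1})\le v_k$. Summation by parts gives
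$$
f(t)>\sum_{l=k+1}^{i-1}(v_l-v_{l-1})W(t,\hat\tau_l).
$$
In each term, $W(t,\hat\tau_l)\ge\Lambda_tW(\tau,\hat\tau_l)$. Shifting $(\hat\tau_{l-1},\hat\tau_l]$ to the left by $2h$ keeps it inside $(\tau,\hat\tau_l]$, so $W(\hat\tau_{l-1},\hat\tau_l)\le\gamma^{4h}W(\tau,\hat\tau_l)$. By the second inequality in (9), each term is at least
$$
\Lambda_t\,\theta\gamma^{-2h}W(\tau,\hat\tau_l)^{1/2}\ge\Lambda_t\,\theta\gamma^{\tau+1-2h}.
$$
There are again at least $2h$ terms.

*(e)* An estimated spike between two live spikes of one block is a corner of the interval between them, and so is live by Proposition 2(a). If (e) fails, $[a,b]$ therefore contains four consecutive estimated spikes $k_1<k_2<k_3<k_4$, all live and in one block.

Let $\Delta(a,t,b)=e_s(a,t)+e_s(t,b)-e_s(a,b)$. Then
$$
\Delta(a,k_2,b)\ge\Delta(k_1,k_2,k_4)>\Delta(k_1,k_2,k_3)\ge0 .
$$
The first inequality is Proposition 2(c), applied twice. The second follows from (7), since the difference of slopes increases and $\rho$ decreases. The third holds at $s=0$ by (9), and differences of slopes in a block do not depend on $s$. Inserting $k_2$ thus improves the chain, a contradiction. ∎

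### A.3 Proof of Proposition 4

If such a $t$ exists, then $\ell<T$, so $\delta\le T^{-8}<1/2$. Let $a$ and $b$ be the neighbors of $t$ in the chain. We have
$$
W(t,t+\ell)=(1-\delta^2)\Omega_t,\qquad W(t-\ell,t)=(\delta^{-2}-1)\Omega_t,\qquad W_T-W_{t+\ell}\le\delta^2\Omega_t. \tag{10}
$$

If $b\le t+\ell$, then $m(t,t+\ell)\ge m(t,b)$, because $b$ is a vertex or equals $t+\ell$. If $b>t+\ell$, the second inequality in (8) gives
$$
m(t,b)-m(t,t+\ell)=\frac{W(t+\ell,b)}{W(t,b)}\{m(t+\ell,b)-m(t,t+\ell)\}\le\frac{\theta\delta}{1-\delta^2}\,\Omega_t^{-1/2}.
$$
Similarly, if $a\ge t-\ell$, then $m(t-\ell,t)\le m(a,t)$. If $a<t-\ell$, the first inequality in (8) bounds $m(t-\ell,t)-m(a,t)_+$ by the same quantity $\theta\delta\,\Omega_t^{-1/2}/(1-\delta^2)$.

By (9), $m(t,b)-m(a,t)_+\ge\theta\Omega_t^{-1/2}$. Hence $X_t\ge\theta\{1-2\delta/(1-\delta^2)\}\ge\theta(1-3\delta)$. ∎

### A.4 Proof of Proposition 5

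Proposition 2(a) gives two facts for $s>s_0$. Their counterparts hold on the right of $\tau$.

1. If $a\le L$ is a node at $s$, then every $t<a$ that is a vertex for some parameter value is a vertex at $s$. Indeed, $t$ is a vertex of the unperturbed series $(0,a]$.
2. If $b\in(L,\tau]$ is a vertex at $s$, then so is every later corner of $[L,\tau]$.

Fix $s\in(s_0,s_1]$, and let $\mathrm{opt}(s)$ be the optimal score. By these facts, every finite term in $A(s)$ is the score of a chain through $\tau$, and every finite term in the inner maximum of $B(s)$ is the score of a chain.

A term in $B_0$ is the score of a chain for parameter values just above $s_0$. That chain has no node in $(L,R)$, so its fit and score do not depend on $s$, and the fit is always feasible. Consequently $A(s)\le\mathrm{opt}(s)$ and $B(s)\le\mathrm{opt}(s)$.

Now take an optimal chain at $s$. Each of its nodes in the range belongs to $V$. Indeed, a node is a corner of its block. If it is at distance at least $\ell$ from both ends of the block, then $X_t$ does not depend on $s$, and Proposition 4 applies.

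By Proposition 3(d) and (e), every edge $(a,b)$ with $a<\hat\tau_{j+4h+1}$ and $b>\hat\tau_{j-4h-1}$ lies in the range. This includes all edges with $a<R$ and $b>L$.

For each node $a\in V_1$ of the chain, $F(a)$ is at least the score of the chain up to $a$. If $a$ is a node at $s=0$, this follows from fact 1. If not, fact 1 shows that $a>\hat\tau_{j-4h-1}$. The predecessor of $a$ then lies in $V_1$, and the claim follows by induction.

Let $(a,b)$ be the edge with $a\le L<b$, and let $p$ be the last node of the chain that is at most $\tau$. If $b>\tau$, then $p=a\in V_1$. If $b\le\tau$, Proposition 3(e) gives $(a,b)\in E$. Together with fact 2, it also gives $p\in P$. In both cases $\Phi_p(s)$ is at least the score of the chain up to $p$. The same reasoning applies on the right.

Hence $A(s)=\mathrm{opt}(s)$ if the chain contains $\tau$, and $B(s)=\mathrm{opt}(s)$ if it does not. It follows that $A(s)\ge B(s)$ exactly when some optimal chain contains $\tau$. Proposition 3(c) covers the remaining values of $s$. ∎

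### A.5 Proof of Proposition 6(a)

We use three standard tools.

- If $e$ satisfies the inequality in Proposition 2(c) on $n$ indices, a recursion $f(b)=\max_{a<b}\{\tilde f(a)+e(a,b)\}$ can be solved in $O(n\log n)$ operations. Here $\tilde f(a)$ must be computable in constant time once $f(a)$ is known (Galil and Giancarlo, 1989).
- The row maxima of a matrix of size at most $n\times n$ that satisfies the same inequality can be found in $O(n)$ operations (Aggarwal and others, 1987).
- The upper envelope of $N$ quadratics, each defined on an interval, has $O(N\beta_N)$ pieces and can be built in $O(N\beta_N\log N)$ operations. Here $\beta_N$ is $2$ raised to the inverse Ackermann function, so $\beta_N=O(\log\log N)$ (Sharir and Agarwal, 1995).

*Preprocessing.* One stack scan links each $t$ to the preceding corner of $[0,t]$. A second links it to the following corner of $[t,T]$. These links form two trees. Since an estimated spike $\tau$ is a vertex, the hull of each of its blocks is a path in one of the trees, starting from $L$ or $R$.

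We store ancestors at distances $1,2,4,\dots$, which permits binary search along these paths. We also store the nearest passing ancestor of each timepoint. The first tool gives the best scores to and from all nodes at $s=0$. The total cost is $O(T\log T)$.

Now fix $j$. Let $n$ be its number of candidates, and let $\kappa=\min(h,K)$. The stored links list the candidates in $O(n+\log T)$ operations.

*Thresholds.* We must find where the monotone functions $g_t$ of Section A.2 cease to be positive. Each involves extreme slopes from $t$ to at most four blocks. For a block containing $t$, the extreme is attained at a neighboring corner.

For any other block, subtract the affine function of $W$ that keeps this block at rest as $s$ varies. The point $t$ then moves vertically at constant speed. Its tangent point on the hull of the block moves monotonically, and changes when $t$ crosses the line of a hull edge.

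One evaluation of $g_t$ therefore costs $O(\log T)$. A binary search over the edges of each hull isolates an interval that contains the threshold and on which all tangent points are fixed. There $g_t$ is determined by $O(1)$ affine functions. So $s_0$ and all the $d_t$ cost $O(n\log^2T)$.

*Constant terms.* Choose $s_*>s_0$ below every $d_t$, $t\in V$. At $s_*$, Proposition 2(c) applies to all of $V$. This gives $F$, $G$ and $B_0$ in $O(n\log n)$ operations.

We have $|P|,|Q|\le\min(h,4K)$. The values $D_{s_*}(b,p)$ for $p\in P$ thus cost $O(\kappa n\log n)$. For $b<p$ and $s_0<s<d_b$, the slopes involved are positive and all shift by the same amount. Hence $D_s(b,p)-e_s(b,p)$ does not depend on $s$. Each term of (5) is therefore an explicit function with at most two quadratic pieces.

*Active pairs.* By facts 1 and 2, the live spikes form an initial run in $[0,L]$ and a final run in $(L,\tau]$. Each member of $V_1$ or $V_2$ is thus active on an interval of $s$. The endpoints are its own threshold and that of the fourth estimated spike in the direction of $L$, if there is one in its block.

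At any $s$, the active members of $V_1$ span at most three estimated spikes, so there are at most $4K$ of them. The same holds for $V_2$. Charging each pair in $E$ to the member that becomes active later gives $|E|\le4Kn$. Also $|E|\le hn$, because $|V_2|\le h$. Hence $|E|=O(\kappa n)$, and a sweep lists $E$ in $O(n\log n+|E|)$ operations.

*Envelopes.* Each $\Phi_p$ with $p\in P$, and each $\Psi_q$ with $q\in Q$, is an envelope of $O(\kappa n)$ quadratic arcs.

For each $q\in Q\setminus\{\tau\}$, form the envelope of $\Phi_p+e_s(p,q)$ over $p\in(V_1\cup P)\setminus\{\tau\}$, and then add $\Psi_q$. For each $p\in P\setminus\{\tau\}$, form the envelope of $e_s(p,q)+\Psi_q$ over $q\in V_4$, and then add $\Phi_p$. Up to factors $\beta_N$, each of these $O(\kappa)$ functions is built from $O(\kappa^2n)$ arcs. Their envelope with $B_0$ is $B$.

Envelopes are nested three times, and $N$ is always polynomial in $T$. Computing $A$ and $B$ and comparing them therefore costs $O(\kappa^3n\log^2T)$.

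*Summation.* Each range consists of at most $8h+8$ intervals between consecutive estimated spikes, and each such interval lies in at most $8h+8$ ranges. The sum of $n$ over $j$ is thus $O(h\min(T,JK))$. ∎

### A.6 Proof of Proposition 6(b)

For a fixed interval $(a,b]$, use the inner product $\langle f,g\rangle=\sum_{a<t\le b}w_tf_tg_t$ and its norm. Let $\pi=\pi(x)$ be the projection of $x$ onto the cone of nondecreasing vectors with weighted mean zero. This is the isotonic regression of $x$ minus $m(a,b)$. Its number of jumps, $k(x)$, is the number of interior corners of $[a,b]$.

For a constant signal, the next lemma is an instance of the conic Steiner formula (McCoy and Tropp, 2014). We need it for every nondecreasing signal.

**Lemma 2.** *Under (1), $\mathbb E\big[2^{k}\exp\{-3\|\pi\|^2/(2\sigma^2)\}\big]\le1$.*

*Proof.* The vector $x$ has density $\varphi(x)\propto\exp\{-\|x-u\|^2/(2\sigma^2)\}$. The map $x\mapsto x+\pi(x)$ is injective, since $\pi(x+\pi(x))=2\pi(x)$. Outside a null set, $\pi$ is locally an orthogonal projection of rank $k$, so the map is piecewise linear with Jacobian $2^k$. Thus
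$$
\int2^{k(x)}\varphi(x+\pi(x))\,dx\le1 .
$$
We have $\langle x,\pi\rangle=\|\pi\|^2$. Also $\langle u,\pi\rangle\ge0$ by Chebyshev's sum inequality, because both vectors are nondecreasing and $\pi$ has mean zero. Hence
$$
\frac{\varphi(x+\pi)}{\varphi(x)}=\exp\Big\{-\frac{3\|\pi\|^2-2\langle u,\pi\rangle}{2\sigma^2}\Big\}\ge\exp\Big\{-\frac{3\|\pi\|^2}{2\sigma^2}\Big\}.\qquad∎
$$

We may assume that $\lambda\le\sigma^2T$, since $K\le T+1$. Write $m(a,b)=\bar u(a,b)+N(a,b)$ for the signal and noise parts. Put
$$
\xi=4\sigma\sqrt{\log T},\qquad \theta'=\theta+3\xi,\qquad H=\theta'^2(2+18\log T),\qquad k_0=\frac{3H/(2\sigma^2)+8\log T}{\log2}.
$$
Then $k_0=O(K_0)$. Each of the following events has probability $1-O(T^{-6})$.

1. $|N(a,b)|\le\xi W(a,b)^{-1/2}$ for all $a<b$. This is a Gaussian union bound.
2. $|X_t-\theta|>5(\theta+\xi)\delta$ wherever $X_t$ is defined. Here $X_t$ is Gaussian with variance at least $\sigma^2$, $\delta\le T^{-8}$, and $\theta+\xi=O(\sigma\sqrt T)$.
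3. No interval has both $\|\pi\|^2\le H$ and $k\ge k_0$. By Lemma 2, a given interval has both with probability at most $T^{-8}$.

Assume all three, and fix $[a,b]=[\hat\tau_i,\hat\tau_{i+1}]$. Since $u\ge0$, we have $m(a,t)_+\le\bar u(a,t)+|N(a,t)|$. So (8) gives
$$
\bar u(t,b)-\bar u(a,t)\le\theta\rho(a,t,b)+|N(a,t)|-N(t,b),\qquad a<t<b. \tag{11}
$$
Because $u$ is nondecreasing, the left side does not increase when $a$ and $b$ are moved towards $t$.

*Step 1: no $t\in[a+\ell,b-\ell]$ passes.* By (11),
$$
X_t\le\Omega_t^{1/2}\big\{\theta\rho(a,t,b)+|N(a,t)|+|N(t-\ell,t)|+|N(t,b)-N(t,t+\ell)|\big\}.
$$
The last term vanishes if $b=t+\ell$. Otherwise it equals $\frac{W(t+\ell,b)}{W(t,b)}|N(t+\ell,b)-N(t,t+\ell)|$. Using (10), event 1 and $\delta<1/2$,
$$
X_t\le\theta\sqrt{\frac{1+\delta^2}{1-\delta^2}}+\xi\Big\{\frac{2\delta}{\sqrt{1-\delta^2}}+\frac{\delta}{1-\delta^2}+\frac{\delta^2}{(1-\delta^2)^{3/2}}\Big\}\le\theta(1+\delta)+5\xi\delta .
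$$
If $t$ passed, event 2 would fail.

*Step 2: every $[a',b']\subseteq[a,b]$ with $b'-a'\le\ell$ has fewer than $k_0$ interior corners.* By (11) and event 1, for $a'<t<b'$,
$$
m(t,b')-m(a',t)\le(\theta+\sqrt2\xi)\rho(a,t,b)+\sqrt2\xi\rho(a',t,b')\le\theta'\rho(a',t,b').
$$
It follows that
$$
m(t,b')-m(a',b')\le\theta'W(t,b')^{-1/2},\qquad m(a',b')-m(a',t)\le\theta'W(a',t)^{-1/2}.
$$

Consider $\pi$ on $(a',b']$. Suppose that $\pi_r>0$, and let the constant run containing $r$ begin at $t+1$. Then $t>a'$, and $\pi_r$ is at most the mean of $\pi$ on $(t,b']$, which equals $m(t,b')-m(a',b')$. Hence $\pi_r^2\le\theta'^2/W(r-1,b')$. Likewise $\pi_r^2\le\theta'^2/W(a',r)$ when $\pi_r<0$. Comparing sums with integrals,
$$
\|\pi\|^2\le\theta'^2\Big\{2+\log\frac{W(a',b')}{w_{a'+1}}+\log\frac{W(a',b')}{w_{b'}}\Big\}\le H .
$$
The last step uses that the two ratios are at most $T$ and $T\gamma^{-2(\ell-1)}\le T^{17}$. Event 3 now gives the claim.

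*Conclusion.* Since $\tau\notin(a,b)$, at most one of $L$ and $R$ lies in $(a,b)$. Cutting there leaves at most two parts, each inside a block. By Step 1, every candidate is at distance less than $\ell$ from an end of its part. Apart from these ends, the candidates are therefore interior corners of at most four intervals covered by Step 2. Thus $K\le4k_0+3$.

The bound on the cost follows from (a). The exceptional event contributes $O(T^{-6}\cdot T^5\log^2T)=O(1)$ to the expectation. ∎

### A.7 Proof of Proposition 7

We first take $\gamma=1$, so that all weights equal one, and $\lambda=1/2$. We consider penalized least squares segmentation with no constraints. We construct data for which many segmentations tie, and then break the ties in a prescribed order.

*The tied data.* Let $T=2n-1$, $\tau=n$ and $M=9/4$. For $0\le t\le n$, put
$$
g(t)=\frac{\min\{\sqrt{t(n-t)},\ M+n-1-t\}}{\sqrt n},\qquad Z_t=Z_{T-t}=-\frac{Mt}{\sqrt n}-g(t).
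$$
For large $n$ we have $Z_{n-1}=Z_n$, so the definition is consistent. Since $g$ is concave, $Z$ is convex on $[0,n]$ and on $[n-1,T]$, and the increments $x_t$ are nondecreasing.

Let $y^*$ be $x$ plus a constant that makes it positive. Every least squares segmentation of $y^*$ is positive and nondecreasing, so Section A.1 describes the optimal ones. Below, slopes are quoted without the added constant.

Among $1\le t<n$, the first term attains the minimum in $g$ exactly when $t\le a_0$, where $a_0=n/2+O(1)$. Thus $Z$ is linear on $[a_0+1,n-1]$ and on its mirror image. Moreover, $x_n=0$, $x_t\le-(M-1)/\sqrt n$ for $t<n$, and $x_t\ge(M-1)/\sqrt n$ for $t>n$.

Suppose that an optimal chain avoids both $n-1$ and $n$. It then has an edge $(a,b)$ with $a\le a_0+1$ and $b\ge T-a_0-1$. For this edge,
$$
m(n,b)-m(a,n)\ge\frac{2.5-o(1)}{\sqrt n},\qquad \rho(a,n,b)\le\frac{2+o(1)}{\sqrt n},
$$
which contradicts (8).

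Consider next a chain through $n$. Splitting $(0,n]$ at $t$ reduces half the squared error by $ng(t)^2/\{2t(n-t)\}\le1/2$, with equality exactly for $t\le a_0$. By (7) and monotonicity of the data, splitting a proper subinterval of $(0,n]$ gains strictly less than $1/2$. By symmetry, the same is true of every proper subinterval of $(n-1,T]$, including $(n,T]$.

Chains through $n-1$ are mirror images of these. The optimal sets of spikes are therefore exactly
$$
\{n\},\qquad\{n-1\},\qquad\{a,n\},\qquad\{n-1,T-a\}\qquad(1\le a\le a_0).
$$
Their fitted vectors are linearly independent. A jump at $a$ or at $T-a$ occurs in only one of them, and the remaining two jump at different places.

*Interlacing.* For a fitted vector $f$, let $\beta(f)=\nu^\top f$. The points $a$ and $T-a$ lie outside $(L,R)$, because $h\le T/6$. For $\{a,n\}$,
$$
\sqrt n\,\beta=M+\frac{Mn}{n-1}-\sqrt{\frac a{n-a}},
$$
and for $\{n-1,T-a\}$ the value is $1-1/h$ times this.

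For either family, and any $h\ge5$, values of $\sqrt n\beta$ in $[3.52,3.56]$ correspond to $\sqrt{a/(n-a)}\in[0.04,0.99]$ once $n$ is large. Both families thus cover this interval with gaps of size $O(1/n)$. We can therefore choose fits $f_1,\dots,f_N$, with $N$ at least a constant times $n$, that alternate between the two families and have $\beta(f_1)<\dots<\beta(f_N)$.

*Breaking the ties.* Let $\chi(f)=0$ for the chosen fits and $\chi(f)=1$ for the other optimal fits. By linear independence, there is a vector $v$ with $v^\top f=-\beta(f)^2/2-\chi(f)$ for every optimal $f$.

At the data $y^*+\eta(v+r\nu)$, the objective of the segmentation underlying $f$ equals a term common to all $f$, plus
$$
\eta\big[\tfrac12\{r-\beta(f)\}^2+\chi(f)\big]+O(\eta^2).
$$
For small $\eta>0$, the segmentation of $f_i$ is thus the unique optimum at $r=\beta(f_i)$, for every $i$. Its levels are positive and strictly increasing.

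These statements are finitely many strict inequalities. They persist for $\gamma<1$ close to one, because $\nu$ and the segmentwise regressions on $\gamma^t$ are continuous in $\gamma$. At each of the $N$ points, the unique unconstrained optimum is feasible for (2) and (3), and so solves both. It alternately has and lacks a spike at $n$.

Take as observed data one of the points at which it has the spike. Then $\mathcal S$ has at least $\lfloor N/2\rfloor$ components. ∎

### A.8 Proof of Proposition 8

Let $U$ be the space of vectors supported on $(L,R]$ and orthogonal to $(\gamma^t)_t$. It is the orthogonal sum of the line through $\nu$ and the $\mathrm{df}$-dimensional space containing $\psi$. Under $H_0$, $c$ is orthogonal to $U$, so the projection of $Y$ onto $U$ is a centered spherical Gaussian vector.

Hence $\sqrt{\mathrm{df}}\tan\omega$ has the $t_{\mathrm{df}}$ distribution and is independent of $(Y^\perp,\varrho,\psi/\|\psi\|_2)$. Conditioning on these quantities and on selection truncates it to $\tilde{\mathcal S}$. This proves uniformity.

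We turn to the computation. The proof of Proposition 2(b) shows that every solution is still the fit of a chain. Divide the timepoints into the five groups $[0,L]$, $(L,\tau)$, $\{\tau\}$, $(\tau,R)$ and $[R,T]$. For each group, each pair of endpoints $a\le b$ in it, and each length, choose one *reference sequence* of that length from $a$ to $b$, when one exists:

- In the first group, take $a=0$, and maximize $\sum Wm_+^2$ over sequences through the vertices of $(0,b]$.
- In the other groups, maximize $\sum Wm^2$ over sequences through the corners of $[a,b]$.

The sums run over consecutive pairs, and dynamic programming finds the maximizers in polynomial time.

Varying $\omega$ leaves $x$ unchanged outside $(L,R]$. On each half of the window, it multiplies $x$ by a positive factor and adds a constant. Neither the corners nor the maximizers change, so the reference sequences can be chosen independently of $\omega$.

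Take the chain of a solution at any $\omega$. Replace its part in each group by the reference sequence with the same endpoints and length. By Proposition 2(a), the result is a chain with no larger squared error and the same number of spikes. It contains $\tau$ exactly when the original does. So it suffices to consider the polynomially many sequences from $0$ to $T$ made of at most one reference sequence per group.

Call such a sequence admissible at $\omega$ if its levels $m_+$ increase strictly. Its fit is then feasible. Thus $\tau$ is selected exactly when the smallest objective among admissible sequences is attained by one containing $\tau$.

Slopes are affine in $(\sin\omega,\cos\omega)$, and once their signs are fixed the objectives are quadratic. All sign changes and comparisons are therefore governed by polynomially many polynomials of degree at most four in $\tan(\omega/2)$. Sorting their roots, and testing each root and each intervening interval, gives $\tilde{\mathcal S}$. ∎

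### A.9 Proof of Proposition 9

On the feasible set, the penalty is linear: $\lambda\sum_{t\ge2}z_t=\lambda\zeta^\top c$ for a fixed vector $\zeta$. As in Friedrich and others (2017), the estimator is therefore the unpenalized constrained fit to $y-\lambda\zeta$.

By the proof of Proposition 2(b), this is the fit of a chain. Inserting a further vertex strictly reduces the squared error, so the spikes are all the vertices of the shifted data.

The proof of Proposition 3(a) uses only that $\tau$ is a vertex at $s=0$. Applied to the shifted data, it gives $\mathcal S=(s_0,\infty)$ in the parameter $s$, and Section A.5 computes $s_0$ at the stated cost. ∎
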